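\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{On Noise Shape and Convergence in Word-of-Mouth\\ Sequential Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Word-of-Mouth (WoM) learning, $m$ Kalman filters relay noisy estimates along a chain, and the posterior of the last one supplies the next prior of all. For a stable scalar state, the resulting Riccati recursion is known to have a unique fixed point, and to converge when $m=2$. We consider vector states, and ask which noise covariances give a unique, globally attracting fixed point for every state matrix, stable or not, and every nondegenerate process noise. We prove that two conditions are necessary: the first $m-1$ covariances are proportional, and the condition number of the last one relative to them is at most $(\sqrt{2^m-1}+1)^2/(\sqrt{2^m-1}-1)^2$. These conditions are also sufficient for two agents, where the threshold is $7+4\sqrt3$, and for every $m$ if the last covariance dominates the others. Without domination, they are sufficient once $2^m-1$ is replaced by $2^m+7$. Convergence is exponential, at an explicit rate.
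\end{abstract}

\section{Introduction}

A learning system that reuses its own output as prior knowledge also changes the quality of the data it will receive. Social learning offers tractable models of this feedback \cite{Cha04}. In the Gaussian model of Vives \cite{Viv93}, a sharper public belief makes agents respond less to their signals, so that their actions reveal less. Krishnamurthy and Rojas \cite{KR24} quantified this effect for a chain of Kalman filters that estimates a constant scalar. Da Col and Rojas \cite{DR26} extended the analysis to trees and to a constant vector, with agents relaying scalar signal estimates.

When the state moves, the issue is whether the uncertainty settles. The closest work to ours is that of Da Col, Rojas and Krishnamurthy \cite{DRK25}, who introduced the Word-of-Mouth (WoM) model studied here. For a scalar, asymptotically stable state, they proved that the prediction variance has a unique positive fixed point, and that it converges when there are two agents \cite[Theorems 2 and 3]{DRK25}. Convergence for longer chains was supported by simulations, and vector states were left open.

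For a single Kalman filter that measures the whole state, convergence holds for all dynamics and all nondegenerate noises. Bougerol \cite{Bou93} explained such results by a contraction in the Riemannian metric of positive definite matrices; see \cite{LL08} for explicit rates and \cite{LZ16} for risk-sensitive filters. We borrow this strategy. Its usual starting point, that the measurement update does not expand distances, may fail under WoM, because the equivalent measurement noise depends on the prior. We show that the shapes of the noise covariances decide the matter.

Let $S_i$ be the covariance of the noise at the input of agent $i$. Let $\kappa$ be the ratio of the extreme eigenvalues of $S_1^{-1}S_m$, and put
\begin{equation}\label{eq:kappam}
\kappa_m=\left(\frac{\sqrt{2^m-1}+1}{\sqrt{2^m-1}-1}\right)^2,\qquad
\underline\kappa_m=\left(\frac{\sqrt{2^m+7}+1}{\sqrt{2^m+7}-1}\right)^2 .
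\end{equation}
We prove three results, in every dimension and for nondegenerate noises.
\begin{itemize}
\item Two agents converge exponentially to a unique steady state, for all dynamics, if $\kappa\le\kappa_2=7+4\sqrt3$.
\item The same holds for $m\ge3$ if $S_1,\dots,S_{m-1}$ are proportional and $\kappa\le\underline\kappa_m$. The range extends to $\kappa\le\kappa_m$ under a lower bound on the size of $S_m$, which holds if $S_m\succeq S_i$ for all $i$.
\item If $S_1,\dots,S_{m-1}$ are not proportional, or if $\kappa>\kappa_m$, then some dynamics produce at least three steady states. In the first case, the dynamics can be taken asymptotically stable.
\end{itemize}
Scalars are always proportional, so the first two results settle the scalar model of \cite{DRK25} for every $m$ and remove its stability assumption. The only case left undecided is $m\ge3$ with $\underline\kappa_m<\kappa\le\kappa_m$ and a small $S_m$.

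Section~\ref{sec:form} describes the model. Section~\ref{sec:analysis} contains the theorems and their proofs, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:concl} lists what remains open.

\medskip
\textit{Notation:} $\mathbb P_n$ is the set of real positive definite $n\times n$ matrices, and $\preceq$ is the Loewner order. The Frobenius norm is $\|\cdot\|_F$, and $\adj$ is the adjugate. A dot denotes the derivative of a function of $P\in\mathbb P_n$ along a symmetric matrix $Y$. Primes never denote derivatives: given $p,p'>0$ and a scalar function $f$, we write $f=f(p)$, $f'=f(p')$ and $[f]=(f-f')/(p-p')$, extended by continuity to $p=p'$.

\section{Problem Formulation}\label{sec:form}

\subsection{Model and Agent Description}

We use the model of \cite{DRK25} with matrices in place of scalars. The state obeys
\[
x_k=Ax_{k-1}+w_k,\qquad w_k\sim\mathcal N(0,Q),
\]
where $A\in\mathbb R^{n\times n}$ is arbitrary, $Q\in\mathbb P_n$, and $x_0$ is Gaussian. There are $m\ge2$ agents. Agent 1 observes $x_k+v_k^1$. Agent $i\ge2$ observes $\hat x_{k|k}^{i-1}+v_k^i$, where $\hat x_{k|k}^{i-1}$ is the posterior mean of her predecessor. Here $v_k^i\sim\mathcal N(0,S_i)$ with $S_i\in\mathbb P_n$. The initial state and all noise vectors are independent.

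\subsection{Word-of-Mouth Setup}

At time $k$, all agents take as their prior the prediction $\mathcal N(\hat x,P)$ of agent $m$. Suppose that agent $i-1$ uses the gain $K_{i-1}$. Agent $i$ subtracts $(I-K_{i-1})\hat x$ from her observation and multiplies the result by $K_{i-1}^{-1}$. She obtains $x_k$ plus an independent noise of covariance $R_i$, where
\begin{equation}\label{eq:RK}
R_i=R_{i-1}+K_{i-1}^{-1}S_iK_{i-1}^{-\top},\qquad K_i=P(P+R_i)^{-1},
\end{equation}
with $R_0=0$ and $K_0=I$. The prediction covariances therefore satisfy $P_{k+1}=T(P_k)$, where
\begin{equation}\label{eq:T}
T(P)=A\Phi(P)A^\top+Q,\qquad \Phi(P)=(P^{-1}+R_m^{-1})^{-1}=P-K_mP .
\end{equation}

Let $V_i=K_iP$, so that $V_0=P$ and $\Phi=P-V_m$. Since $V_i^{-1}=P^{-1}(P+R_i)P^{-1}$, Equation \eqref{eq:RK} gives $V_i^{-1}=V_{i-1}^{-1}+V_{i-1}^{-1}S_iV_{i-1}^{-1}$, that is,
\begin{equation}\label{eq:V}
V_i=V_{i-1}(V_{i-1}+S_i)^{-1}V_{i-1}.
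\end{equation}
Hence $V_{i-1}-V_i=(V_{i-1}^{-1}+S_i^{-1})^{-1}\preceq S_i$, and
\begin{equation}\label{eq:bounded}
\Phi(P)\preceq\bar S:=S_1+\dots+S_m .
\end{equation}

We call $(S_1,\dots,S_m)$ \emph{universally convergent} if, for every $A$ and every $Q\in\mathbb P_n$, the map $T$ has a unique fixed point in $\mathbb P_n$ and $(P_k)$ converges to it from every $P_1\in\mathbb P_n$. Our results involve the proportionality condition
\begin{equation}\label{eq:prop}
S_i=s_iS_1\quad\text{with } s_i>0,\qquad i=1,\dots,m-1, \tag{P}
\end{equation}
which always holds for $m=2$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $S_1^{-1}S_m$, and set
\[
\kappa=\frac{\lambda_+}{\lambda_-},\qquad \sigma=\sqrt{\lambda_-\lambda_+},\qquad
\Delta=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\qquad M=2^{m-1}.
\]
Since $\sqrt\kappa=1+\Delta+\sqrt{2\Delta+\Delta^2}$, the thresholds \eqref{eq:kappam} read
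\[
\kappa\le\kappa_m\iff\Delta\le\frac1{M-1},\qquad
\kappa\le\underline\kappa_m\iff\Delta\le\frac1{M+3}.
\]

\begin{remark}
A linear change of state coordinates acts on all covariances by the same congruence. It preserves \eqref{eq:T}, \eqref{eq:V}, \eqref{eq:prop} and $\lambda_\pm$, as well as the metric introduced below. All proofs therefore assume $S_1=I$.
\end{remark}

\section{Analysis of WoM Learning}\label{sec:analysis}

We first reduce convergence to an inequality for the derivative of $\Phi$. We then prove this inequality for two agents and for longer chains. The last subsection gives the converse.

\subsection{Reduction to the Measurement Update}

For $P\in\mathbb P_n$ and symmetric $Y$, let $\|Y\|_P=\|P^{-1/2}YP^{-1/2}\|_F$. The path-length distance of this Riemannian metric is $\dist(P,\tilde P)=\|\log(P^{-1/2}\tilde PP^{-1/2})\|_F$. It makes $\mathbb P_n$ complete, and inversion and congruences are isometries \cite[Chapter 6]{Bha07}. We say that $\Phi$ is \emph{nonexpansive} if $\|\dot\Phi\|_{\Phi(P)}\le\|Y\|_P$ for all $P$ and $Y$. The next lemma is the standard argument of \cite{Bou93,LL08}, combined with \eqref{eq:bounded}.

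\begin{lemma}\label{lem:contr}
If $\Phi$ is nonexpansive, then $(S_1,\dots,S_m)$ is universally convergent. Moreover, the fixed point $P_\infty$ satisfies
\begin{equation}\label{eq:rate}
\dist(P_k,P_\infty)\le\Big(\frac{\beta}{1+\beta}\Big)^{k-1}\dist(P_1,P_\infty),\qquad
\beta=\lambda_{\max}(Q^{-1}A\bar SA^\top),
\end{equation}
and $A(I-K_m(P_\infty))$ has spectral radius less than one.
\end{lemma}

\begin{proof}
By \eqref{eq:bounded}, $A\Phi A^\top\preceq\beta Q$, so $A\Phi A^\top\preceq\frac\beta{1+\beta}T$. Thus $C=T^{-1/2}A\Phi^{1/2}$ has squared operator norm at most $\beta/(1+\beta)$, and
\[
\|\dot T\|_T=\|C\Phi^{-1/2}\dot\Phi\,\Phi^{-1/2}C^\top\|_F\le\frac\beta{1+\beta}\|Y\|_P .
\]
Integration along paths shows that $T$ is a contraction, and Banach's theorem applies. Finally, $\Phi=(I-K_m)P(I-K_m)^\top+K_mR_mK_m^\top$. Hence $F=A(I-K_m(P_\infty))$ satisfies the Lyapunov inequality $FP_\infty F^\top\prec P_\infty$.
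\end{proof}

Until Section~\ref{sec:converse} we assume \eqref{eq:prop}, so that $S_i=s_iI$ for $i<m$, and we write $S=S_m$. Define functions of $p>0$ by $h_0=p$ and
\[
\xi_l=\frac{h_{l-1}}{h_{l-1}+s_l},\qquad h_l=\xi_lh_{l-1},\qquad l=1,\dots,m-1,
\]
\begin{equation}\label{eq:scalars}
\alpha=\prod_l\xi_l,\qquad e=p(1-\alpha)=\sum_ls_l\xi_l,\qquad \nu=\alpha e,\qquad r=\frac e\alpha .
\end{equation}
By \eqref{eq:RK} and \eqref{eq:V}, $K:=K_{m-1}=\alpha(P)$ and $R_{m-1}=r(P)$. The functions $\xi_l$, $\alpha$ and $e$ are strictly increasing. As in \cite[Lemma 2]{DRK25}, $r=\sum_ls_l(\xi_1\cdots\xi_{l-1})^{-2}$ is nonincreasing. In information form,
\begin{equation}\label{eq:info}
\Phi^{-1}=\Omega+J,\qquad \Omega=P^{-1},\qquad J=K\Gamma K,\qquad \Gamma=(\nu(P)+S)^{-1}.
\end{equation}
Thus $\Phi$ is nonexpansive if and only if $\|\dot\Omega+\dot J\|_{\Omega+J}\le\|\dot\Omega\|_\Omega$ always holds.

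Two further facts will be used. First, the spectrum of $S$ lies in $[\sigma/\sqrt\kappa,\sigma\sqrt\kappa]$. As in the usual proof of Kantorovich's inequality, this gives $(S-\sigma I)^2\preceq2\Delta\sigma S$. Therefore
\begin{equation}\label{eq:B}
B:=K\Gamma(\sigma I-S)\quad\text{satisfies}\quad BB^\top\preceq2\Delta\sigma\,K\Gamma S\Gamma K\preceq2\Delta\sigma J .
\end{equation}
Second, for symmetric $\Theta$, let $\langle W,\tilde W\rangle_\Theta=\tr(W\Theta\tilde W\Theta)$. On positive semidefinite matrices, this symmetric bilinear form is nondecreasing in each argument. For symmetric $X$ and $W\in\mathbb P_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\|X\|_W=\max_{\Theta=\Theta^\top\ne0}\ \frac{\tr(\Theta X)}{\langle W,W\rangle_\Theta^{1/2}} .
\end{equation}
After an orthogonal change of coordinates, we may take $P=\diag(p_1,\dots,p_n)$.

\subsection{Two Agents}

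\begin{theorem}\label{th:two}
Let $m=2$ and $\kappa\le7+4\sqrt3$. Then $\Phi$ is nonexpansive, and the conclusions of Lemma~\ref{lem:contr} hold.
\end{theorem}

\begin{proof}
\emph{Step 1: dual form.} Here $\Delta\le1$, $\alpha=p/(1+p)$, $K^{-1}=I+\Omega$ and $J^{-1}=I+K^{-1}SK^{-1}$. Put $J_1=J$ and $J_2=I-J$. Then
\[
SK^{-1}J_1=KJ_2,\qquad K\Gamma S\Gamma K=J_1J_2,\qquad B=\sigma J_1K^{-1}-J_2K .
\]
With $H=\dot\Omega$, the first identity gives $\dot J=-J_1HKJ_2-J_2KHJ_1$. Hence
\[
\tr\big(\Theta(H+\dot J)\big)=\tr(\Theta^\circ H),\qquad
\Theta^\circ=\Theta-KJ_2\Theta J_1-J_1\Theta J_2K .
\]
By \eqref{eq:B}, $\Omega+J\succeq W:=\Omega+J_1^2+BB^\top/(2\sigma)$. In view of \eqref{eq:dual}, it suffices to prove that
\begin{equation}\label{eq:goal2}
\langle\Omega,\Omega\rangle_{\Theta^\circ}\le\langle W,W\rangle_\Theta\qquad\text{for all symmetric }\Theta.
\end{equation}

\emph{Step 2: reduction to pairs of eigenvalues.} Let $\omega=1/p$ and $\tau=\alpha^2/\sigma$, and define
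\[
\mathbf W=\begin{pmatrix}\omega+1+\frac1{2\tau}&\omega-\frac12\\[1mm] \omega-\frac12&\omega+\frac\tau2\end{pmatrix},\qquad
\mathbf k=\begin{pmatrix}1&1-\alpha'\\ 1-\alpha&1\end{pmatrix}.
\]
Since $J_1+J_2=I$, we have $W=\sum_{a,b=1}^2J_a\mathbf W_{ab}(P)J_b$. For each $(i,j)$, take $p=p_i$ and $p'=p_j$, and let $Z=Z^{ij}$ be the $2\times2$ matrix with entries $Z_{ab}=(J_a\Theta J_b)_{ij}$. Then
\[
\langle W,W\rangle_\Theta=\sum_{i,j}\tr(\mathbf WZ\mathbf W'Z^\top),\qquad
\langle\Omega,\Omega\rangle_{\Theta^\circ}=\sum_{i,j}\omega\omega'\big(\tr(\mathbf k^\top Z)\big)^2 .
\]
Before comparing these sums term by term, we add a sum that vanishes, in the manner of a null Lagrangian in the calculus of variations. Because $J_1$ and $J_2$ commute,
\[
\sum_j\det Z^{ij}=(J_1\Theta J_1J_2\Theta J_2)_{ii}-(J_1\Theta J_2J_1\Theta J_2)_{ii}=0 .
\]
Also $Z^{ji}=(Z^{ij})^\top$, so $\sum_{i,j}\mu\det Z=0$ for $\mu=\omega+\omega'$. Thus \eqref{eq:goal2} follows if, for all $p,p'>0$ and $Z\in\mathbb R^{2\times2}$,
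\begin{equation}\label{eq:pair2}
\tr(\mathbf WZ\mathbf W'Z^\top)+2\mu\det Z\ \ge\ \omega\omega'\big(\tr(\mathbf k^\top Z)\big)^2 .
\end{equation}

\emph{Step 3: proof of \eqref{eq:pair2}.} Write $x=\alpha$ and $y=\alpha'$, so that $p=x/(1-x)$ and $p'=y/(1-y)$. We have
\[
D:=p\det\mathbf W=2+\frac{(1+p)\tau}2+\frac1{2\tau},
\]
and so $\mathbf W\succ0$. The identity $\frac{xp}{4y^2}+1-\frac p{p'}=\frac px\big(\frac x{2y}-1\big)^2$ and its mirror image yield
\[
DD'>4+\frac{xp}{4y^2}+\frac{yp'}{4x^2}\ge2+\frac p{p'}+\frac{p'}p=pp'\mu^2 .
\]
Therefore $\varrho:=\mu/\sqrt{\det\mathbf W\det\mathbf W'}<1$.

Substitute $\hat Z=\mathbf W^{1/2}Z\mathbf W'^{1/2}$ and $\hat{\mathbf k}=\sqrt{\omega\omega'}\,\mathbf W^{-1/2}\mathbf k\mathbf W'^{-1/2}$. Then \eqref{eq:pair2} becomes
\[
\|\hat Z\|_F^2+2\varrho\det\hat Z\ge\big(\tr(\hat{\mathbf k}^\top\hat Z)\big)^2 .
\]
The left side is the quadratic form of $\mathrm{Id}+\varrho\,\mathcal C$, where the cofactor map $\mathcal C$ is a self-adjoint involution of $\mathbb R^{2\times2}$. This operator is positive definite, with inverse $(\mathrm{Id}-\varrho\,\mathcal C)/(1-\varrho^2)$. So the inequality holds for all $\hat Z$ if and only if $\|\hat{\mathbf k}\|_F^2-2\varrho\det\hat{\mathbf k}\le1-\varrho^2$. After multiplication by $DD'$, this condition reads
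\[
\mathcal F:=DD'-pp'\mu^2+2\mu(x+y-xy)-\mathcal T\ge0,\qquad
\mathcal T=\tr\big(\adj(\mathbf W)\,\mathbf k\,\adj(\mathbf W')\,\mathbf k^\top\big).
\]
Let $\sum_{\rm sym}$ add to an expression its image under $p\leftrightarrow p'$. Multiplying out the matrices gives
\begin{align*}
\mathcal T={}&\frac{\tau\tau'}4+\frac1{4\tau\tau'}+\omega\omega'(x+y)^2+4-\frac32(x+y)+\frac{xy}2\\
&+\sum_{\rm sym}\Big(\frac{\tau(1-y)^2}{4\tau'}+\tau(1-y)+\frac{2-x+\omega'x^2}{2\tau}+\omega y(y-x)\Big).
\end{align*}
We insert $\tau=x^2/\sigma$, $\omega=1/x-1$ and their primed versions, and collect the powers of $\sigma$:
\[
\mathcal F=\frac{\tau\tau'}4(p+p'+pp')+\tau(p+y)+\tau'(p'+x)+\sigma+\frac{(x-y)^2}4
+\sum_{\rm sym}x\Big(\frac{u^2}{1-x}+u+\frac{1-x}2\Big),
\]
where $u=x/(2y)-1$. The last bracket is a quadratic in $u$ with positive leading coefficient and discriminant $-1$. Every term is thus nonnegative.
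\end{proof}

\subsection{Three or More Agents}

For longer chains we need estimates on the divided differences of the functions in \eqref{eq:scalars}. For $p\ne p'$, define the symmetric quantities
\[
a=[\alpha],\qquad d=[h_{m-1}],\qquad b=[e]=1-d,\qquad
\zeta=\frac{\alpha\alpha'b}a,\qquad \eta=\frac{2d}{\alpha+\alpha'} .
\]
All of them are positive.

\begin{lemma}\label{lem:scalar}
Let $m\ge3$. The following relations hold, and so do their images under $p\leftrightarrow p'$:
\begin{enumerate}
\item[(i)] $a(p+p')=(\eta-1)(\alpha+\alpha')$, \ $p'a\le1-\alpha$, \ and \ $pb\le e$;
\item[(ii)] $\zeta\le\alpha'e$, \ $\zeta^2\le\nu\nu'$, \ and \ $[\nu]^2\le ad(e+e')$;
\item[(iii)] $\eta\big(1+\frac16\sum_l(\xi_l+\xi_l')\big)\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h_{m-1}=p\alpha$, we have $d=\alpha+p'a=\alpha'+pa$. Hence $\alpha\le d\le1$, and (i) follows.

Next, $b\alpha-ae=\alpha\alpha'[r]\le0$. This gives $\zeta\le\alpha'e$. By symmetry $\zeta\le\alpha e'$, so $\zeta^2\le\nu\nu'$. Moreover, $0\le[\nu]=ae'+\alpha b\le a(e+e')$ and $[\nu]=d(1-\alpha)-p'\alpha'a\le d$. This proves (ii).

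For (iii), assume $p>p'$, and set
\[
u_l=\frac{\xi_l\xi_l'}{\xi_l+\xi_l'},\qquad \rho_l=\frac{\xi_l-\xi_l'}{\xi_l+\xi_l'},\qquad q_l=\frac{h_{l-1}}{h_{l-1}'}>1 .
\]
From $[h_l]=(\xi_l+\xi_l'-\xi_l\xi_l')[h_{l-1}]$ we get $d=\prod_l(\xi_l+\xi_l')(1-u_l)$. Therefore
\begin{equation}\label{eq:eta}
\frac M\eta=\frac{\prod_l(1+\rho_l)+\prod_l(1-\rho_l)}{2\prod_l(1-u_l)}\ge1+\sum_lu_l+\sum_{k<l}\rho_k\rho_l .
\end{equation}
Since $q_{l+1}=q_l\xi_l/\xi_l'$, we have $q_l\le q_{l+1}\le q_l^2$. Pair each $l\ge2$ with $k=l-1$, and pair $l=1$ with $k=m-1$. In both cases $k\ne l$ and $\sqrt{q_l}\le q_k$. The inequality $(h+s)(h'+s)\ge s(\sqrt h+\sqrt{h'})^2$ then yields
\[
\xi_l-\xi_l'\le\frac{\sqrt{q_l}-1}{\sqrt{q_l}+1}\le\theta_k:=\frac{q_k-1}{q_k+1}.
\]
As $q_k=\xi_k(1-\xi_k')/(\xi_k'(1-\xi_k))$, we have $\theta_k=\rho_k+2u_k\theta_k\le\rho_k+2u_k$. Consequently
\[
\xi_l+\xi_l'=4u_l+(\xi_l-\xi_l')\rho_l\le4u_l+2u_k+\rho_k\rho_l .
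\]
The map $l\mapsto k$ is a permutation, and each unordered pair $\{k,l\}$ occurs at most twice. Summing gives $\sum_l(\xi_l+\xi_l')\le6\sum_lu_l+2\sum_{k<l}\rho_k\rho_l$, and (iii) follows from \eqref{eq:eta}.
\end{proof}

\begin{theorem}\label{th:many}
Let $m\ge3$, and assume \eqref{eq:prop} together with one of the conditions
\[
\text{(a)}\quad\Delta\le\frac1{M-1}\ \text{ and }\ \sigma\ge6\Delta\max_{i<m}s_i,
\qquad\qquad\text{(b)}\quad\Delta\le\frac1{M+3}.
\]
Then $\Phi$ is nonexpansive, and the conclusions of Lemma~\ref{lem:contr} hold.
\end{theorem}

\begin{proof}
\emph{Step 1: comparison with an isotropic last link.} Define
\[
\gamma=\frac1{\nu+\sigma},\qquad g=\alpha\gamma,\qquad \phi=\alpha^2\gamma,\qquad t=\nu\gamma=ge,\qquad\bar t=1-t=\sigma\gamma,
\]
and let $\Gamma_0=\gamma(P)$, $G=g(P)$ and $J_0=\phi(P)$. Thus $J_0$ is the value of $J$ when $S=\sigma I$. In that case, \eqref{eq:V} shows that $(1/p+\phi)^{-1}=e+\sigma h_{m-1}/(h_{m-1}+\sigma)$, which increases with $p$. Hence $\ell:=pp'[\phi]\le1$. Direct computation gives
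\begin{equation}\label{eq:dd}
[\gamma]=-\gamma\gamma'[\nu],\qquad [g]=\gamma\gamma'a(\sigma-\zeta),\qquad
[\phi]=\gamma\gamma'\big(\sigma a(\alpha+\alpha')-\alpha^2\alpha'^2[r]\big).
\end{equation}
Set $\ell_0=pp'\gamma\gamma'\sigma a(\alpha+\alpha')$. Using $[r]\le0$ and Lemma~\ref{lem:scalar}(i), we obtain
\begin{equation}\label{eq:ell}
0<\ell_0\le\ell\le1,\qquad \ell_0\le\sigma\gamma\gamma'(\nu+\nu')=t\bar t'+t'\bar t=1-\bar t\bar t'-tt' .
\end{equation}

Write $N=\nu(P)$. Differentiating \eqref{eq:info} gives $\dot J=\dot K\Gamma K+K\Gamma\dot K-K\Gamma\dot N\Gamma K$. We substitute $K\Gamma=(K+B)\Gamma_0$ and $\dot\Gamma_0=-\Gamma_0\dot N\Gamma_0$, and find
\begin{equation}\label{eq:split}
\dot J=\dot J_0+B\dot G+\dot GB^\top+B\dot\Gamma_0B^\top .
\end{equation}
By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha97}, for a smooth $f$ the derivative of $f(P)$ has entries $[f]Y_{ij}$, where $p=p_i$ and $p'=p_j$. In particular,
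\[
\|\dot\Omega\|_\Omega^2=\sum_{i,j}\frac{Y_{ij}^2}{pp'},\qquad
\|\dot\Omega+\dot J_0\|_\Omega^2=\sum_{i,j}(1-\ell)^2\frac{Y_{ij}^2}{pp'} .
\]
Inequalities proved for $p\ne p'$ extend to $p=p'$ by continuity. If $\Delta=0$, then $B=0$ and the theorem follows from $0\le\ell\le1$. From now on, $\delta:=2\Delta\sigma>0$.

\emph{Step 2: a scalar criterion.} Suppose that a positive function $\pi$ and a constant $\lambda>0$ satisfy
\begin{equation}\label{eq:weights}
\Omega+\tfrac12J\succeq\pi(P)^{-1}+\frac\lambda{2\delta}BB^\top .
\end{equation}
Since $J\succeq BB^\top/\delta$ by \eqref{eq:B},
\begin{align*}
\langle\Omega+J,\Omega+J\rangle_\Theta&=\langle\Omega,\Omega\rangle_\Theta+2\langle J,\Omega+\tfrac12J\rangle_\Theta\\
&\ge\langle\Omega,\Omega\rangle_\Theta+\frac2\delta\|B^\top\Theta\,\pi(P)^{-1/2}\|_F^2+\frac\lambda{\delta^2}\|B^\top\Theta B\|_F^2 .
\end{align*}
On the other hand, \eqref{eq:split} gives
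\[
\tr\big(\Theta(\dot\Omega+\dot J)\big)=\tr\big(\Theta(\dot\Omega+\dot J_0)\big)+2\tr(B^\top\Theta\dot G)+\tr(B^\top\Theta B\,\dot\Gamma_0).
\]
The Cauchy--Schwarz inequality and \eqref{eq:dual} now yield
\[
\|\dot\Omega+\dot J\|_{\Omega+J}^2\le\sum_{i,j}\Big(\frac{(1-\ell)^2}{pp'}+\delta(\pi+\pi')[g]^2+\frac{\delta^2}\lambda[\gamma]^2\Big)Y_{ij}^2 .
\]
We need each bracket to be at most $1/(pp')$. Note that $1-(1-\ell)^2\ge\ell_0(2-\ell_0)$. Divide the last two terms by $2\ell_0/(pp')$, and use \eqref{eq:dd} and the bound on $[\nu]^2$ in Lemma~\ref{lem:scalar}(ii). It is then enough to show that
\begin{equation}\label{eq:crit}
E_1+E_2\le1-\frac{\ell_0}2,
\end{equation}
where
\[
E_1=\Delta\,\frac{a(\pi+\pi')}{\alpha+\alpha'}\,\gamma\gamma'(\sigma-\zeta)^2,\qquad
E_2=\frac{\Delta^2\eta\,\bar t\bar t'(e+e')}{\lambda\sigma}.
\]

\emph{Step 3: case (a).} By \eqref{eq:B}, the choice $\pi=p$, $\lambda=1$ satisfies \eqref{eq:weights}. Lemma~\ref{lem:scalar}(ii) and \eqref{eq:ell} give $\gamma\gamma'(\sigma-\zeta)^2\le\bar t\bar t'+tt'\le1-\ell_0$. By (a) and \eqref{eq:scalars}, $\Delta(e+e')/\sigma\le\frac16\sum_l(\xi_l+\xi_l')$. Parts (i) and (iii) of the lemma then give
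\[
E_1+E_2\le(1-\ell_0)\,\Delta\Big(\eta-1+\eta\,\frac{\Delta(e+e')}\sigma\Big)\le(1-\ell_0)\,\Delta(M-1)\le1-\ell_0 .
\]

\emph{Step 4: case (b).} Let $C=\sigma I-S$. Since $\Gamma=\Gamma_0+\Gamma_0C\Gamma$, we have $B=G(C+C\Gamma C)$. Moreover,
\[
C\preceq C+C\Gamma C\preceq C+CS^{-1}C=\sigma^2S^{-1}-\sigma I .
\]
So $C+C\Gamma C$ has norm at most $(\sqrt\kappa-1)\sigma$, and $BB^\top\preceq\delta\sqrt\kappa\,\sigma G^2$. Let $g_*=\sup_pg\le1/\sigma$, and choose
\[
\lambda=\frac1{\kappa\sigma g_*},\qquad \pi=\frac p{1-t/2}.
\]
We have $g=\phi+t/p$, and $J_0\preceq\sqrt\kappa J$ because $S\preceq\sqrt\kappa\,\sigma I$. Hence
\[
\frac\lambda{2\delta}BB^\top\preceq\frac G{2\sqrt\kappa}\preceq\tfrac12J+\tfrac12t(P)\Omega,
\]
which is \eqref{eq:weights}.

To bound $E_1$, assume $t\ge t'$, and note that $\ell_0\le t+t'$ by \eqref{eq:ell}. If $\zeta\le\sigma$, then Lemma~\ref{lem:scalar}(i) and (iii) give
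\[
\frac{E_1}{\Delta(M-1)}\le\frac{\bar t\bar t'}{1-t/2}\le\Big(1-\frac t2\Big)(1-t')\le1-\frac{t+t'}2\le1-\frac{\ell_0}2 .
\]
If $\zeta>\sigma$, we use $\pi\le2p$ and, from parts (i) and (ii),
\[
a(p+p')\zeta^2=\alpha\alpha'(pb\,\zeta+p'b\,\zeta)\le\alpha\alpha'(e\,\alpha e'+e'\alpha'e)=\nu\nu'(\alpha+\alpha').
\]
This gives $E_1\le2\Delta tt'\le2\Delta(1-\ell_0)$. Since $M\ge4$, in both cases $E_1\le\Delta(M-1)(1-\ell_0/2)$.

To bound $E_2$, observe that $g_*e\bar t\le1$. Indeed, if $\tilde p\ge p$, then $g(\tilde p)e\le t(\tilde p)\le1$. If $\tilde p\le p$, then $g(\tilde p)e\bar t\le\alpha e\bar t/\sigma=t\le1$. Therefore
\[
E_2\le\kappa\Delta^2M(\bar t+\bar t')\le2\kappa\Delta^2M(1-\ell_0/2).
\]
Finally, (b) gives $\kappa\Delta M\le\kappa(1-3\Delta)=z^2-\frac32z(z-1)^2$, where $z=\sqrt\kappa$. This quantity is at most $2$. That is clear for $z\le4/3$, and for $z\ge4/3$ it is at most $z^2-2(z-1)^2=2-(z-2)^2$. Thus $E_1+E_2\le\Delta(M+3)(1-\ell_0/2)$, which proves \eqref{eq:crit}.
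\end{proof}

\subsection{Loss of Uniqueness}\label{sec:converse}

We no longer assume \eqref{eq:prop}. Expansion in one metric would not by itself rule out convergence, so we construct several fixed points directly. For a smooth map $V:\mathbb P_n\to\mathbb P_n$ and a vector $f\ne0$, define
\[
\mathcal E_V(P,f)=\frac{f^\top\dot Vf}{f^\top V(P)f},\qquad\text{with the derivative taken along }\ Y=\frac{Pff^\top P}{f^\top Pf}.
\]

\begin{lemma}\label{lem:three}
If $\mathcal E_{V_m}(P,f)<1$ for some $P$ and $f$, then $T$ has at least three fixed points in $\mathbb P_n$ for some $A$ and some $Q\in\mathbb P_n$. If $\mathcal E_{V_m}(P,f)<0$, then $A$ can be chosen with spectral radius less than one.
\end{lemma}

\begin{proof}
Scale $f$ so that $f^\top Pf=1$, and let $z=Pf$. Put
\[
\varphi_0=f^\top\Phi f=1-f^\top V_mf>0,\qquad \varphi_1=f^\top\dot\Phi f=1-f^\top\dot V_mf .
\]
The first hypothesis says that $\varphi_1>\varphi_0$, and the second that $\varphi_1>1$. Choose $c>0$ with $1/\varphi_1<c^2<1/\varphi_0$, taking $c<1$ in the second case. Set
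\[
\theta_0=c^2\varphi_0<1,\qquad A=czf^\top,\qquad Q=P-\theta_0zz^\top .
\]
Since $z^\top P^{-1}z=f^\top z=1$, we have $Q\succ0$, and $A$ has spectral radius $c$. For $\theta\ge0$,
\[
T(Q+\theta zz^\top)=Q+\psi(\theta)zz^\top,\qquad\psi(\theta)=c^2f^\top\Phi(Q+\theta zz^\top)f .
\]
The function $\psi$ is continuous, positive, and bounded by \eqref{eq:bounded}. It fixes $\theta_0$, where its slope is $c^2\varphi_1>1$. So it has another fixed point in $(0,\theta_0)$ and a third in $(\theta_0,\infty)$.
\end{proof}

\begin{theorem}\label{th:converse}
Let $m\ge2$. If \eqref{eq:prop} fails, or if $\Delta>1/(M-1)$, then $T$ has at least three fixed points in $\mathbb P_n$ for some $A$ and some $Q\in\mathbb P_n$. If \eqref{eq:prop} fails, or if $\Delta>2/(M-1)$, then $A$ can be chosen with spectral radius less than one.
\end{theorem}

\begin{proof}
\emph{Step 1: small priors.} Define matrix polynomials by $U_0=P$ and $U_i=U_{i-1}S_i^{-1}U_{i-1}$. By \eqref{eq:V}, the maps $\tilde V_i(P)=\varepsilon^{-2^i}V_i(\varepsilon P)$ satisfy
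\[
\tilde V_i=\tilde V_{i-1}(\varepsilon^{2^{i-1}}\tilde V_{i-1}+S_i)^{-1}\tilde V_{i-1}.
\]
They are smooth in $(\varepsilon,P)$ up to $\varepsilon=0$, where they equal $U_i$. Hence $\mathcal E_{V_m}(\varepsilon P,f)=\mathcal E_{\tilde V_m}(P,f)\to\mathcal E_{U_m}(P,f)$ as $\varepsilon\to0$. It is therefore enough to verify the strict inequalities of Lemma~\ref{lem:three} for $U_m$.

\emph{Step 2: factorization.} Under the hypotheses, some $S_l$ is not a multiple of $S_1=I$. Take the least such $l$, and put $L=2^{l-1}\ge2$. Then $l<m$ exactly when \eqref{eq:prop} fails. Let $v_\pm$ be unit eigenvectors of $S_l^{-1}$ for its largest and smallest eigenvalues, and let $e_1=(v_++v_-)/\sqrt2$ and $e_2=(v_+-v_-)/\sqrt2$. On the span of $e_1,e_2$, the bilinear form of $S_l^{-1}$ is a positive multiple of
\[
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
\rho=\frac{\lambda_{\max}(S_l)-\lambda_{\min}(S_l)}{\lambda_{\max}(S_l)+\lambda_{\min}(S_l)}\in(0,1).
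\]
Since $U_{l-1}$ is a positive multiple of $P^L$, we have $U_i=P^LX_i(P)P^L$ for $i\ge l$. Here $X_l$ is a positive multiple of $S_l^{-1}$, and $X_i=X_{i-1}P^LS_i^{-1}P^LX_{i-1}$ for $i>l$. Let $X^*=X_m(e_1e_1^\top)$. By induction, $X^*$ is a positive multiple of $S_l^{-1}e_1e_1^\top S_l^{-1}$ if $l<m$. It is a positive multiple of $S_m^{-1}$ if $l=m$.

\emph{Step 3: elongated priors.} Fix $x\in\mathbb R$, and for small $\epsilon>0$ take
\[
P=e_1e_1^\top+\epsilon(I-e_1e_1^\top),\qquad f=\epsilon^Lxe_1+e_2 .
\]
For $1\le k\le L$, we have $P^kf=\epsilon^Lxe_1+\epsilon^ke_2$ and $f^\top P^kf=\epsilon^k(1+O(\epsilon))$. Hence $Y=O(\epsilon)$ and $\dot X_m=O(\epsilon)$. The derivative of $P^L$ along $Y$, applied to $f$, is
\[
\sum_{k=1}^LP^kf\;\frac{f^\top P^{L+1-k}f}{f^\top Pf}=\epsilon^L\big(xe_1+Le_2+O(\epsilon)\big).
\]
Provided that the denominator below is nonzero, it follows that
\begin{equation}\label{eq:limit}
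\lim_{\epsilon\to0}\mathcal E_{U_m}(P,f)=2\,\frac{(xe_1+e_2)^\top X^*(xe_1+Le_2)}{(xe_1+e_2)^\top X^*(xe_1+e_2)} .
\end{equation}

If $l<m$, the limit is $2(x+L\rho)/(x+\rho)$. This is negative for $-L\rho<x<-\rho$.

If $l=m$, then $L=M$ and $1-\rho^2=4\kappa/(1+\kappa)^2=(1+\Delta)^{-2}$. The limit \eqref{eq:limit} equals
\[
2\,\frac{x^2+(M+1)\rho x+M}{x^2+2\rho x+1}.
\]
At $x=-M\rho$, it is less than one if $M^2\rho^2>2M-1$, which is equivalent to $\Delta>1/(M-1)$. At $x=-(M+1)\rho/2$, it is negative if $(M+1)^2\rho^2>4M$, which is equivalent to $\Delta>2/(M-1)$. Lemma~\ref{lem:three} completes the proof.
\end{proof}

Combining the three theorems gives an exact characterization.

\begin{corollary}\label{cor:iff}
Suppose that $m=2$, or that $S_m\succeq S_i$ for all $i<m$. Then $(S_1,\dots,S_m)$ is universally convergent if and only if $S_1,\dots,S_{m-1}$ are proportional and $\kappa\le\kappa_m$.
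\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th:converse}, and sufficiency for $m=2$ is Theorem~\ref{th:two}. For $m\ge3$ we have $\Delta\le1/3$, so $\sqrt\kappa=1+\Delta+\sqrt{2\Delta+\Delta^2}\ge1+3\Delta\ge6\Delta$. Domination gives $\lambda_-\ge s_i$. Hence $\sigma=\sqrt\kappa\,\lambda_-\ge6\Delta s_i$, and Theorem~\ref{th:many}(a) applies.
\end{proof}

\section{Numerical Examples}\label{sec:num}

All values in this section come from closed-form expressions.

\subsection{Thresholds and Rates}

Table~\ref{tab} lists the thresholds \eqref{eq:kappam}. Both $\kappa_m-1$ and $\underline\kappa_m-1$ are asymptotic to $2^{2-m/2}$. Under \eqref{eq:prop}, the tolerated mismatch of a long chain is thus known to first order, whatever the noise intensities.

\begin{table}[ht]
\centering
\caption{Bounds on $\kappa$ for universal convergence under \eqref{eq:prop}.}\label{tab}
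\begin{tabular}{l|ccccc}
\hline
$m$&2&3&4&5&6\\ \hline
Necessary; also sufficient if $S_m\succeq S_i$ for all $i$&13.93&4.91&2.88&2.07&1.66\\
Sufficient for all intensities&13.93&2.88&2.33&1.91&1.61\\ \hline
\end{tabular}
\end{table}

The experiment in \cite{DRK25} has $n=1$, $m=3$, $A=0.95$ and $Q=S_i=1$. Theorem~\ref{th:many} proves the convergence observed there. In \eqref{eq:rate}, $\beta=2.7075$, so the contraction factor is about $0.73$.

\subsection{Two Agents with Three Steady States}

Let $S_1=\diag(\epsilon,1/\epsilon)$, $S_2=\diag(1/\epsilon,1)$, and
\[
A=\begin{pmatrix}1/2&0\\4&0\end{pmatrix},\qquad Q=\begin{pmatrix}3&-8\\-8&22\end{pmatrix}.
\]
For small $\epsilon$, the sensor reads only the first coordinate, and the link carries only the estimate of the second. By \eqref{eq:V}, $\Phi_{11}\to P_{11}^2/(P_{11}+P_{12}^2)$ as $\epsilon\to0$. With $z=(1/2,4)^\top$, the map $T$ acts on the ray $Q+\theta zz^\top$ through a scalar function with pointwise limit
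\[
\psi(\theta)=\frac{(3+\theta/4)^2}{3+\theta/4+(2\theta-8)^2}.
\]
At $\theta=0,\,3,\,3.9,\,5$, its values are approximately $0.134,\,1.815,\,3.935,\,2.189$. Thus $\psi(\theta)-\theta$ changes sign three times, and this stable system has at least three steady states for all small $\epsilon$.

\subsection{Discussion}

In the scalar model, a more uncertain prior raises every gain and makes the messages more informative. In the example above, added uncertainty can instead cancel the correlation $P_{12}$, which is the only route from the sensor to the link. The last agent then learns little, and the uncertainty sustains itself.

The proof of Theorem~\ref{th:converse} suggests why the position of a mismatch matters. For small priors, each agent roughly squares the covariance of the update she receives. A mismatch tilts the main axis of this covariance, and any later agent suppresses the other axes. This is why a mismatch is tolerated at the last link only.

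\section{Conclusions}\label{sec:concl}

We have extended the uniqueness and convergence theorems of \cite{DRK25} to every chain length, dimension and state matrix, under conditions on the shapes of the noises. The conditions are necessary and sufficient for universal convergence when there are two agents, or when the last noise covariance dominates the others.

Two cases remain open, both under \eqref{eq:prop}. For $m\ge3$, we have not decided universal convergence when $\underline\kappa_m<\kappa\le\kappa_m$ and $\sigma<6\Delta\max_{i<m}s_i$. Also, for $1<(M-1)\Delta\le2$, our counterexamples are not guaranteed to have stable dynamics. If only stable dynamics are allowed, the threshold in $\Delta$ could therefore exceed $1/(M-1)$, by a factor of at most two.

\end{document}
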